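# The Conjugate Gradient Method in a Curved Penalty Valley: A Billiard Limit for One Terminal Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—A smooth control problem with one scalar terminal constraint $c=0$ is penalized by $\tfrac12\mu c^2$. It is then solved from a feasible start by the Fletcher–Reeves method, without restarts, each search ending exactly at the first stationary point. As $\mu\to\infty$, the polygon of iterates is shown to converge to the path of a free particle on the constraint surface, bouncing elastically from a level set of the objective that descends at a constant rate. The result holds as long as this path has finitely many collisions, all transversal and at nonstationary points, and the normal curvature along it does not vanish.

Under these conditions the number of iterations is asymptotic to $\sqrt\mu$ times an explicit integral along the path. The gradient grows to order $\sqrt\mu$ during each flight and returns to order one at each collision. Under additional convexity assumptions in Hilbert space, this gives the asymptotic cost of reaching any fixed accuracy. Two examples are presented.

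## I. Introduction

This paper determines what the conjugate gradient method does in the valley created by a heavy penalty on one curved constraint. Lasdon, Mitter, and Waren [1] carried the method of Fletcher and Reeves [2] to function space with penalized problems in mind, and assessed its speed through the linear-quadratic approximation. In their one penalized example, however, the gradient trajectories oscillated instead of converging. They attributed this to the valley. It is natural to ask what path the iterates take there, and how many steps the path costs.

The linear-quadratic theory suggests that the penalty is harmless. One linear constraint adds a term of rank one to the Hessian, which delays the usual error bound by a single step, whatever the weight $\mu$. Luenberger [3] used this structure to obtain, for a restarted method, a local rate that does not deteriorate with $\mu$. That result concerns the final approach to the minimum for each $\mu$, not the journey from a fixed start.

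For the unrestarted method, global convergence theorems are available [4], [5], and Powell [6] showed how long runs of short steps can persist. The worst-case bounds of Das Gupta *et al.* [7] concern strongly convex functions and are no better than those for steepest descent. Recent complexity results for quadratic penalties, such as [8], give upper bounds. None of these works identifies the path or the actual number of iterations.

Both are found here, for one constraint and under the nondegeneracy conditions of Section II. On a suitable clock, every search begins with slope $-1$ and ends with slope $0$, and the penalized objective falls at the mean rate $\tfrac12$. The original objective initially falls at rate $1$. The difference is stored in the penalty term, so the iterates climb the side of the valley. Meanwhile they follow a geodesic of the constraint surface. When the stored amount is used up, they return to the floor and are reflected.

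Section III proves this description and shows that the number of iterations grows like $\sqrt\mu$, with an explicit constant. Section IV treats certain infeasible starts and the convex case. The nearest analogs known to the writer are the strong-constraint limit of Newtonian mechanics [9] and conjugate gradient methods on manifolds [10]. In the latter, geodesics are built into the algorithm. Here they emerge from it.

## II. The Algorithm and the Billiard

### A. Problem Formulation

The problem is to minimize $F(u)=\phi(x(t_f))$ subject to

$$dx/dt=f(x,u,t),\qquad x(t_0)=x_0,\qquad c(u)=\psi(x(t_f))=0,$$

where $\psi$ is scalar. It is replaced by the minimization of

$$J(u)=F(u)+P(u),\qquad P(u)=\tfrac12\mu\,c(u)^2. \tag{1}$$

Let $X$ be the space of continuous controls with the maximum norm $|\cdot|$. Gradients refer to the $L^2$ inner product $(\cdot,\cdot)$, with norm $\|\cdot\|$. For smooth data, $\nabla F$ and $\nabla c$ are $C^2$ maps from an open subset of $X$ into $X$. Only this property is used, so $X$ may be any real Banach space with a continuous inner product.

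Let $M=\{c=0\}$. Where $\nabla c\ne0$, put

$$\nu=\frac{\nabla c}{\|\nabla c\|},\qquad \Pi w=w-(\nu,w)\nu,\qquad \gamma=\Pi\nabla F,\qquad h(u,w)=D^2c(u)(w,w).$$

On $M$, $\gamma$ is the tangential gradient of $F$ and $h$ measures normal curvature.

### B. Algorithm

With $g_k=\nabla J(u_k)$ and $s_0=-g_0$, the iteration is

$$u_{k+1}=u_k+\alpha_ks_k,\qquad s_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{\|g_k\|^2}s_k. \tag{2}$$

Here $\alpha_k$ is the smallest positive stationary point of $J(u_k+\alpha s_k)$. This idealizes the search used in the computations of [1]. Define

$$\rho_k=1/\|g_k\|,\qquad w_k=\rho_k^2s_k,\qquad \Delta_k=\alpha_k/\rho_k^2,\qquad \tau_k=\sum_{i<k}\Delta_i.$$

Let $u(\tau)$ be the polygon that passes through the *vertex* $u_k$ at time $\tau_k$ and has velocity $w(\tau)=w_k$ on $[\tau_k,\tau_{k+1})$. If a search does not end, the polygon continues along its ray. A dot denotes $d/d\tau$. With $w_{-1}=0$,

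$$(g_k,w_{k-1})=0,\qquad w_k=w_{k-1}-\rho_k^2g_k. \tag{3}$$

On every step $\dot J$ starts at $-1$, remains negative, and ends at $0$.

### C. The Billiard

Let $u_0\in M$. For a path $U(\tau)$ on $M$ with $U(0)=u_0$, put

$$E(\tau)=F(u_0)-\tfrac12\tau-F(U(\tau)). \tag{4}$$

The condition $E\ge0$ confines $U$ behind a moving wall. While $E>0$, let $U$ be a geodesic:

$$\ddot U=-h(U,\dot U)\,\nabla c/\|\nabla c\|^2. \tag{5}$$

When $E=0$, let it be reflected by

$$\dot U^+=\dot U^-+2\dot E^-\,\gamma/\|\gamma\|^2. \tag{6}$$

This is the elastic law, since it gives $\dot E^+=-\dot E^-$. Time $0$ counts as a collision in which the wall strikes a particle at rest. Thus $\dot U(0-)=0$, $\dot E(0-)=-\tfrac12$, and $\dot U(0+)=-\gamma/\|\gamma\|^2$.

The billiard is called *regular on* $[0,T]$ if it exists there and

1) $\nabla c\neq0$ along it;
2) it has finitely many collisions, none at $T$, and at each of them $\gamma\ne0$ and $\dot E^-<0$;
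3) $h(U,\dot U)\ne0$ on every flight, including its endpoints.

These conditions hold for small $T$ whenever

$$\nabla c(u_0)\ne0,\qquad h(u_0,\gamma(u_0))\ne0. \tag{7}$$

## III. Convergence

Assume throughout this section that the billiard is regular on $[0,T]$. By compactness, its path has a neighborhood on which $\nabla F$, $\nabla c$, their first two derivatives, and $1/\|\nabla c\|$ are bounded. Let $\Omega$ be a smaller neighborhood of the path, at positive distance from the boundary of the first. Constants $C$ are independent of $\mu$, and $o(1)$ refers to $\mu\to\infty$.

Write $\nabla J=\gamma+y\nu$, and put $\eta=-(\gamma,w)$ and $n=(\nu,w)$. Along a step,

$$\dot J=-\eta+yn,\qquad \dot c=\|\nabla c\|\,n,\qquad \ddot c=h,\qquad \ddot J=D^2F(w,w)+\mu\dot c^2+\mu ch. \tag{8}$$

Where $\gamma\ne0$, define the functions $z$ and $Q$ of $(u,w)$ by

$$w=z-\eta\,\gamma/\|\gamma\|^2+n\nu,\qquad Q=(\eta-\tfrac12)^2+\|\gamma\|^2n^2. \tag{9}$$

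Neither involves $\mu$, and both are preserved by (6). They are also preserved exactly by the algorithm's change of direction.

### Theorem 1

At a vertex $u_k\in\Omega$, let $-$ and $+$ denote values formed with $w_{k-1}$ and $w_k$. Then

$$yn^-=\eta^-,\qquad yn^+=\eta^+-1,\qquad \eta^+-\eta^-=\rho_k^2\|\gamma\|^2, \tag{10}$$

$$(n^+)^2-(n^-)^2=\rho_k^2(1-\eta^+-\eta^-). \tag{11}$$

If $\gamma\ne0$, then $z^+=z^-$ and $Q^+=Q^-$.

*Proof:* Equations (10) follow from (3), which also gives $n^+-n^-=-\rho_k^2y$. Multiplying this by $n^++n^-$ yields (11). By (10), the jump of $(\eta-\tfrac12)^2$ is $\rho_k^2\|\gamma\|^2(\eta^++\eta^--1)$, which cancels the jump of $\|\gamma\|^2n^2$. Finally, the jump of $w$ lies in the span of $\gamma$ and $\nu$, so $z$ is unchanged. ∎

If $u_k\in\Omega$ and $|w_{k-1}|$ and $\rho_k$ are bounded, then (3), (10), and $g_k=\nabla F+\mu c\nabla c$ give

$$|w_k-w_{k-1}|\le C\rho_k,\qquad |n^\pm|\le C\rho_k,\qquad \mu|c(u_k)|\le C/\rho_k. \tag{12}$$

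Equation (3) also gives the classical identity [4], [5]

$$\|w_k\|^2=\sum_{i\le k}\rho_i^2. \tag{13}$$

Since $J$ decreases along the polygon, $P$ is bounded while $u\in\Omega$. Hence $c=O(\mu^{-1/2})$ and $\|g_k\|=O(\sqrt\mu)$ there. By (13), the vertices cannot accumulate while $u\in\Omega$ and $w$ is bounded.

A vertex will be called *high* if $\|g_k\|\ge\mu^{3/8}$, and *low* otherwise.

### Theorem 2

Fix $R,\theta>0$. Let $u_k\in\Omega$, $k\ge1$, be a high vertex with $|w_{k-1}|\le R$ and $|h(u_k,w_{k-1})|\ge\theta$. For large $\mu$ the next search ends, and $\rho_k/C\le\Delta_k\le C\rho_k$. Throughout this step,

$$n=O(\rho_k),\qquad \mu\,c\,h\,\Delta_k=1+o(1). \tag{14}$$

Moreover,

$$J(u_{k+1})-J(u_k)=-(\tfrac12+o(1))\Delta_k. \tag{15}$$

The estimates are uniform over such vertices.

*Proof:* Since $g_k$ is large, $\mu|c(u_k)|$ is comparable to $1/\rho_k$. Also $\mu\rho_k^3\le\mu^{-1/8}$. By (12), the first two terms of $\ddot J$ in (8) are $O(1+\mu\rho_k^2)=o(1/\rho_k)$ at $\tau_k-$. The third is comparable in size to $1/\rho_k$. Since $\ddot J\ge0$ at the end of a search, $ch>0$ there.

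Follow the new ray for the time $2/(\mu ch)=O(\rho_k)$. Then $h$ changes by $O(\rho_k)$, including its jump at the vertex, and $\dot c$ remains $O(\rho_k)$. Hence $c$ changes by $O(\rho_k^2)=o(|c|)$. Consequently $\ddot J$ equals the initial value of $\mu ch$ up to a factor $1+o(1)$. Integrating from $\dot J=-1$ proves the assertions. ∎

Near a collision the gradient passes through many orders of magnitude, and the searches need not be nearly quadratic. The next theorem controls this passage without following its individual steps.

### Theorem 3

Let $a$ be a collision time, $V^\pm=\dot U(a\pm)$, and $\kappa=\dot E(a+)>0$. Suppose that the polygon exists up to time $a$ and that

$$u(a)\to U(a),\qquad z(a)\to z(U(a),V^+),\qquad Q(a)\to\kappa^2,\qquad P(a)\to0. \tag{16}$$

Then, for small fixed $\delta>0$ and large $\mu$, the polygon exists with bounded velocity on $I=[a-\delta,a+\delta]\cap[0,\infty)$ and has the following properties:

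1) There are $O(\mu^{1/8})$ low vertices in $I$, and the steps starting from them occupy a part of $I$ of length $o(1)$. Theorem 2 applies to all high vertices in $I$.
2) Uniformly on $[a,a+\delta]$,
$$J=F(u_0)-\tfrac12\tau+o(1),\qquad P\ge\tfrac12\kappa(\tau-a)-o(1).$$
3) For fixed $\tau\in(a,a+\delta]$,
$$|u(\tau)-U(\tau)|+|w(\tau)-\dot U(\tau)|\le C(\tau-a)+o(1).$$

*Proof:* **(a) The possible velocities.** By (9), $w$ is bounded while $(u,z,Q)$ is near its limit in (16). This triple has no jumps, and its derivative is bounded when $w$ is. Hence on a fixed interval about $a$ the polygon exists, the triple is Lipschitz uniformly in $\mu$, and $\rho_k\le1/\|\gamma\|\le C$. Between vertices, $\eta$ and $n$ have bounded derivatives. Since $\eta$ jumps only upward,

$$\eta(\tau')\ge\eta(\tau)-C(\tau'-\tau)\qquad(\tau'\ge\tau). \tag{17}$$

By (9), $\eta=\tfrac12\pm(Q-\|\gamma\|^2n^2)^{1/2}$. Thus $w$ is close to $V^+$ or $V^-$ whenever $n$ and $\delta$ are small.

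Put $h^\pm=h(U(a),V^\pm)$, and let $\epsilon\in(0,\tfrac12)$ be a constant to be fixed in (c). For small $\delta$ and $r_1$, at every point of $I$ with $|n|\le r_1$ there is a sign $\sigma$ such that

$$\sigma(\eta-\tfrac12)\ge\tfrac12\kappa,\qquad |h-h^\sigma|\le\epsilon|h^\sigma|,\qquad h^\sigma\ne0. \tag{18}$$

This includes left limits at positive times. If $a=0$, then $h^-=0$, but the alternative $V^-=0$ does not occur. It would require $\eta$ to be near zero, contrary to (17) and the fact that $\eta(0)=\rho_0^2\|\gamma(u_0)\|^2$ is a positive constant.

By (12) and (18), Theorem 2 applies at the high vertices.

**(b) All steps are short.** Suppose that, along a sequence $\mu\to\infty$, some step contains a subinterval of $I$ of fixed length. On it $c\to0$, while the third derivative of $c$ is bounded. By interpolation, $\dot c\to0$ and $\ddot c\to0$. Thus $n\to0$ and $h\to0$, contradicting (18). The longest part of a step in $I$ therefore has length $o(1)$.

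It follows that $|n|\le C\rho_k+o(1)$ on the part in $I$ of the step starting at $u_k$. By (13), at most $C/r^2$ vertices have $\rho_k>r$. Hence $\int_I|n|\,d\tau\le Cr+o(1)$ for every $r>0$, and so

$$\int_I|n|\,d\tau\to0. \tag{19}$$

**(c) Counting the low vertices.** Fix a small $r_0>0$, less than $\rho_0$ if $a=0$. The boundedly many vertices with $\rho_k>r_0$ divide the others in $I$ into boundedly many runs of consecutive vertices. For $r_0$ small enough, $|n|\le r_1$ throughout a run, and the jumps of $\eta$ are less than $\kappa$. Hence (18) holds with a single sign $\sigma$ on each run. On a run, consider

$$L=\dot c^2-2h^\sigma c.$$

By (11) and (18), $-\sigma L$ jumps upward at $u_k$ by at least $\kappa\|\nabla c\|^2\rho_k^2$.

Between two vertices of the run, $\ddot c=h$ has one sign and $|h|\ge\tfrac12|h^\sigma|$. Thus $\dot c$ is monotone, and (12) gives

$$|\dot c|\le C(\rho_k+\rho_{k+1}),\qquad \Delta_k\le C(\rho_k+\rho_{k+1}). \tag{20}$$

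Since $\dot L=2\dot c\,(h-h^\sigma)$, the change of $L$ along this step is at most $C\epsilon(\rho_k^2+\rho_{k+1}^2)$. This $C$ is independent of $\epsilon,\delta,r_0,r_1$. Fix $\epsilon$ so that these changes absorb at most half of the jumps. For $i\le j$ in one run it follows that

$$\sum_{k=i}^j\rho_k^2\le C\big(|L(\tau_i-)|+|L(\tau_j+)|\big). \tag{21}$$

By (12), $|L(\tau_k\pm)|\le C(\rho_k^2+1/(\mu\rho_k))$. Apply (21) to the first and last vertices of the run with $r<\rho_k\le2r$. The number of such vertices is then at most

$$C\left(1+\frac1{\mu r^3}\right). \tag{22}$$

Summing over dyadic $r\ge\mu^{-3/8}$ shows that there are $O(\mu^{1/8})$ low vertices. It also shows that, for $r\le r_0$, the sum of $\rho_k$ over the low vertices with $\rho_k\le r$ is at most $C(r+\mu^{-1/4})$.

Now consider the steps starting at low vertices. Those having an endpoint with $\rho>r$, together with the last step in $I$, occupy time $o(1)$ by (b). For the others (20) applies, and $u_{k+1}$ is either low or satisfies $\rho_{k+1}<\rho_k$. Their total time is therefore at most $C(r+\mu^{-1/4})$. Since $r$ is arbitrary, property 1 follows.

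**(d) The rate of descent.** Along a step starting at a low vertex, $J$ falls by at most $P(u_k)$ plus $C$ times the elapsed time. By (12), $P(u_k)\le C\mu^{-1/4}$. Thus all these steps together lower $J$ by $o(1)$ within $I$.

The remaining steps obey (15), and incomplete steps contribute $o(1)$. Since $J(u(a))\to F(U(a))=F(u_0)-a/2$, the first part of property 2 follows. Subtracting $F$, and using $\dot F=-\eta+(\nabla F,\nu)n$ and (19), gives

$$P(\tau)=\int_a^\tau(\eta-\tfrac12)\,d\tau'+o(1) \tag{23}$$

uniformly on $[a,a+\delta]$.

**(e) The reflection.** Let $\tau^*$ be the first time in $[a,a+\delta]$ at which $\eta\ge\tfrac12$, or $a+\delta$ if there is none. By (18) and (19), $\eta-\tfrac12\le-\tfrac12\kappa$ on $[a,\tau^*)$ outside a set of measure $o(1)$. Since $P\ge0$, (23) forces $\tau^*\to a$.

For small $\delta$, (17) excludes the negative sign in (18) after $\tau^*$. Equation (23) now gives the lower bound on $P$.

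For fixed $\tau>a$, the last vertex before $\tau$ therefore has $\rho_k=O(\mu^{-1/2})$. Hence $n(\tau)\to0$ and $\eta(\tau)=\tfrac12+\sqrt{Q(\tau)}+o(1)$. Property 3 follows from (9), (16), and the Lipschitz bound in (a). ∎

The main result can now be proved.

### Theorem 4

Let $u_0\in M$, and let the billiard be regular on $[0,T]$. Then the polygon exists on $[0,T]$ for large $\mu$, and as $\mu\to\infty$ it has the following properties:

1) Uniformly on $[0,T]$,
$$u(\tau)\to U(\tau)\ \text{in }X,\qquad J(u(\tau))\to F(u_0)-\tfrac12\tau,\qquad \tfrac12\mu\,c(u(\tau))^2\to E(\tau).$$
2) The number $N_\mu(T)$ of iterations up to time $T$ satisfies
$$\frac{N_\mu(T)}{\sqrt\mu}\to\int_0^T|h(U,\dot U)|\sqrt{2E}\;d\tau. \tag{24}$$
3) Uniformly on $[0,T]$,
$$\mu^{-1/2}\,\nabla J(u(\tau))\to\operatorname{sgn}h(U,\dot U)\,\sqrt{2E}\;\nabla c(U)\quad\text{in }X. \tag{25}$$
4) For each collision time $a$ there are indices $k=k(\mu)$ with $\tau_k\to a$ and $\|g_k\|=O(1)$.

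*Proof:* The argument is by induction on the collisions. Condition (16) holds at $a=0$, where Theorem 1 and $w_{-1}=0$ give $z=0$ and $Q=\tfrac14$.

Assume (16) at a collision time $a$, and take $\delta$ small. Let $b$ be the next collision time and fix $b'\in(a+\delta,b)$. On the last flight take $b'=T$. Put $E_0=\min_{[a+\delta,b']}E>0$.

Choose $\theta_1>0$ so that $u\in\Omega$ and $|h|$ is bounded below within distance $\theta_1$ of the pairs $(U,\dot U)$ of this flight. Fix a small $\lambda\in(0,\delta)$. Follow the polygon from $a+\lambda$ toward $b'$ as long as

$$|u-U|+|w-\dot U|\le\theta_1,\qquad P\ge\min(\kappa\lambda/4,\,E_0/2). \tag{26}$$

These conditions hold initially, by Theorem 3. While they hold, $\rho_k=O(\mu^{-1/2})$ and Theorem 2 applies. Hence $n\to0$ uniformly, and over these vertices

$$\sum\rho_k^2\le C\max\rho_k\sum\Delta_k\to0.$$

The tangential velocity $v=\Pi(u)w$ jumps by $-\rho_k^2\gamma$ at a vertex. Between vertices it satisfies $\dot v=(D\Pi(u)w)w$. Therefore

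$$\dot u=v+o(1),\qquad v(\tau)=v(a+\lambda)+\int_{a+\lambda}^\tau(D\Pi(u)v)v\,d\tau'+o(1).$$

Since $\dot U=\Pi\dot U$ and $\Pi\ddot U=0$, the pair $(U,\dot U)$ satisfies the same equations without error terms. Gronwall's inequality and property 3 of Theorem 3 give

$$|u-U|+|w-\dot U|\le C\lambda+o(1),$$

with $C$ independent of $\lambda$. By (15) and Theorem 3, $J=F(u_0)-\tau/2+o(1)$. Hence $|P-E|\le C\lambda+o(1)$.

On $[a+\lambda,a+\delta]$, Theorem 3 also gives $P\ge\kappa\lambda/2-o(1)$. For small $\lambda$, both conditions in (26) thus hold with a margin independent of $\mu$. The jumps of $w$ are $o(1)$, so the conditions persist up to $b'$. On $[a,a+\lambda]$ the errors in $u$ and $P$ are at most $C\lambda+o(1)$. Letting $\mu\to\infty$ and then $\lambda\to0$ proves property 1 on $[a,b']$. It also shows that $w\to\dot U$ locally uniformly inside the flight.

Near $b$ one has $\gamma\ne0$. As in (a) above, $(u,z,Q)$ is uniformly Lipschitz on $[b',b]$ when $b'$ is close to $b$. On this interval the monotonicity of $J$ gives

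$$0\le P(\tau)\le J(u(b'))-F(u(\tau))\le E(b')+C(b-b')+o(1).$$

Letting $b'\to b$ proves property 1 up to $b$, and (16) at $b$. The induction is complete.

Low vertices occur only within time $o(1)$ of the collisions. There are $O(\mu^{1/8})$ of them, and their steps take total time $o(1)$. For every other step, (14) gives

$$1+o(1)=\int_{\tau_k}^{\tau_{k+1}}\mu|ch|\,d\tau=\sqrt\mu\int_{\tau_k}^{\tau_{k+1}}|h|\sqrt{2P}\,d\tau.$$

Summation and bounded convergence prove (24).

By (14), $c$ has the sign of $h$ inside each flight. Together with property 1, this proves (25).

Property 4 is immediate for $a=0$. If $a>0$, some vertex in $I$ has $\rho_k>r_0$. Otherwise all vertices in $I$ would form one run, and $\eta-\tfrac12$ would keep its sign, although it tends to $\dot E$ on both sides of $a$. At such a vertex $P\to0$ by (12), so $\tau_k\to a$ by property 1. ∎

In particular, (7) alone implies that $o(\sqrt\mu)$ iterations from a feasible start achieve nothing in the limit. If $k=o(\sqrt\mu)$, then (24) forces $\tau_k\to0$, and hence $u_k\to u_0$.

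## IV. Further Results

### A. Infeasible Starting Points

Let $c(u_0)\ne0$. Suppose that the ray from $u_0$ in the direction $-c(u_0)\nabla c(u_0)$ meets $M$ first at $\hat u$. Suppose also that the derivative of $c$ along the ray is nonzero up to and including $\hat u$.

The vector $s_0/\mu$ tends to this direction. Along it the derivative of $J$ is $\mu cc'+O(1)$, with $|c'|$ bounded below until slightly past $M$. Hence $u_1\to\hat u$ and $\mu c(u_1)=O(1)$. Thus $g_1$ is bounded, while $w_0=O(1/\mu)$.

Start the clock at $u_1$, and assume that the billiard from $\hat u$ is regular. By Theorem 1, (16) holds at time $0$, and the initial values of $\eta$ and $\rho$ are bounded below by positive constants. Nothing else about the start was used. Theorem 4 therefore holds with $\hat u$ in place of $u_0$.

### B. The Billiard in the Linear Quadratic Case

The billiard is itself an extension of the conjugate gradient method. Let $c$ be affine and $F$ a strictly convex quadratic. Then $E$ is a parabola on each flight. A flight beginning with $\dot E=\tfrac12$ ends with $\dot E=-\tfrac12$, that is, with $(\gamma,\dot U)=0$. It is therefore an exact search, and (6) becomes $\dot U^+=\dot U^--\gamma/\|\gamma\|^2$, which is (3).

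By induction, the collision points are the conjugate gradient iterates for $F$ on $M$. This flat case has $h=0$ and lies outside Theorem 4. In the curved case, each flight is carried out by a number of searches of order $\sqrt\mu$.

### C. Cost of Reaching a Given Accuracy

Convexity makes the billiard regular until the wall reaches the minimum. The argument excluding an accumulation of collisions follows the idea of Halpern [11] for fixed tables.

### Theorem 5

Let $X$ be a Hilbert space with $|\cdot|=\|\cdot\|$. Let $u_0\in M$, and let $S$ be the component of $\{u\in M:F(u)\le F(u_0)\}$ containing $u_0$. Assume the following:

1) $S$ is closed. The first three derivatives of $F$ and $c$, and $1/\|\nabla c\|$, are bounded within a fixed distance of $S$.
2) There is $m>0$ such that, for $u\in S$ and tangent $v\ne0$,
$$h(u,v)\ne0,\qquad D^2F(v,v)-\frac{(\nabla F,\nabla c)}{\|\nabla c\|^2}\,h(u,v)\ge m\|v\|^2.$$
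3) $F^*=\inf_SF$ is finite, and $\|\gamma\|$ is bounded away from zero on $S\cap\{F\ge F^*+\varepsilon\}$ for each $\varepsilon>0$.

If $0<\varepsilon<F(u_0)-F^*$, then the first index $k_\mu$ with $J(u_k)\le F^*+\varepsilon$ satisfies

$$\lim_{\mu\to\infty}\frac{k_\mu}{\sqrt\mu}=\int_0^{2(F(u_0)-F^*-\varepsilon)}|h(U,\dot U)|\sqrt{2E}\;d\tau\in(0,\infty). \tag{27}$$

*Proof:* Fix $T<2(F(u_0)-F^*)$. The billiard stays in $S$, where geodesics can be continued by assumption 1. By assumption 3, $\|\gamma\|$ is bounded below at collisions up to time $T$.

Let flight $j$ have speed $V_j$, duration $\ell_j$, and initial slope $\dot E=\kappa_j>0$. On it,

$$-CV_j^2\le\ddot E\le-mV_j^2,\qquad |d^3E/d\tau^3|\le CV_j^3. \tag{28}$$

The next collision is therefore transversal, and $\kappa_{j+1}\le CV_j^2\ell_j$. By (6),

$$V_{j+1}^2=V_j^2+2\kappa_{j+1}/\|\gamma\|^2\le V_j^2(1+C\ell_j).$$

Thus the speeds increase and are bounded up to time $T$. By (28), $\ell_j$ is then comparable to $\kappa_j$.

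The integral of $\dot E$ over a flight is zero, so the trapezoidal rule gives $|\kappa_{j+1}-\kappa_j|\le C\ell_j^2$. Hence $\kappa_{j+1}\ge\kappa_j(1-C\ell_j)$. If there were infinitely many collisions before $T$, then $\sum\ell_j<\infty$ and $\inf\kappa_j>0$. This contradicts $\ell_j\to0$.

The billiard is thus regular on $[0,T]$ whenever $T$ is not a collision time. Property 1 of Theorem 4 gives $\tau_{k_\mu}\to2(F(u_0)-F^*-\varepsilon)$. Applying (24) at times just before and after this limit proves (27). ∎

## V. Examples

*Example 1.* A terminal output of a linear system is to be maximized with prescribed control energy. After normalization,

$$F(u)=-(q,u),\qquad c(u)=\tfrac12(\|u\|^2-1),\qquad\|q\|=1.$$

Start from a feasible $u_0$ orthogonal to $q$. The first flight is

$$U=u_0\cos\tau+q\sin\tau,\qquad E=\sin\tau-\tfrac12\tau,\qquad h=1,$$

and it ends at $T_1\approx1.895$. By (24), its cost in iterations is asymptotic to

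$$\sqrt\mu\int_0^{T_1}\sqrt{2\sin\tau-\tau}\;d\tau\approx1.21\sqrt\mu.$$

At $\tau=\pi/2$ the limit path passes through the optimal control $q$ without stopping. The gradient norm, which was $1$ at the start, is then asymptotic to $\sqrt{(2-\pi/2)\mu}$.

*Example 2.* If only the altitude constraint is retained in the rocket problem of [1], then

$$F=-64\int_0^{100}\cos u\,dt,\qquad c=\int_0^{100}(100-t)(64\sin u-32)\,dt-10^5.$$

Here

$$h(u,w)=-64\int_0^{100}(100-t)\,w^2\sin u\,dt.$$

The curvature condition therefore holds as long as the steering angle stays in $(0,\pi)$. On any interval where the other two regularity conditions also hold, (25) applies. To leading order, the gradient trajectory has the shape $(100-t)\cos U(\tau)(t)$. Its amplitude swells and collapses during every flight, although $J$ decreases at every iteration.

## VI. Conclusion

For one penalized constraint and a regular limit path, the unrestarted Fletcher–Reeves method follows an elastic billiard on the constraint surface. The curvature of the constraint costs a number of iterations proportional to $\sqrt\mu$, a cost that the linear-quadratic approximation does not show. Under the same conditions, the rise and fall of the gradient occurs with exact arithmetic and exact searches.

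The computation reported in [1] had two constraints, so it is not literally covered. The limit for several constraints, and its continuation past a zero of the normal curvature, are not determined here.

## References

[1] L. S. Lasdon, S. K. Mitter, and A. D. Waren, "The conjugate gradient method for optimal control problems," *IEEE Trans. Automatic Control*, vol. AC-12, pp. 132–138, 1967.

[2] R. Fletcher and C. M. Reeves, "Function minimization by conjugate gradients," *Computer J.*, vol. 7, pp. 149–154, 1964.

[3] D. G. Luenberger, "Convergence rate of a penalty-function scheme," *J. Optim. Theory Appl.*, vol. 7, pp. 39–51, 1971.

[4] G. Zoutendijk, "Nonlinear programming, computational methods," in *Integer and Nonlinear Programming*, J. Abadie, Ed. Amsterdam: North-Holland, 1970, pp. 37–86.

[5] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in *Lecture Notes in Mathematics*, vol. 1066. Berlin: Springer, 1984, pp. 122–141.

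[6] M. J. D. Powell, "Restart procedures for the conjugate gradient method," *Math. Programming*, vol. 12, pp. 241–254, 1977.

[7] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[8] F. Goyens and G. N. Grapiglia, "Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints," arXiv:2601.02134, 2026.

[9] H. Rubin and P. Ungar, "Motion under a strong constraining force," *Comm. Pure Appl. Math.*, vol. 10, pp. 65–87, 1957.

[10] S. T. Smith, "Optimization techniques on Riemannian manifolds," *Fields Institute Communications*, vol. 3, pp. 113–136, 1994.

[11] B. Halpern, "Strange billiard tables," *Trans. Amer. Math. Soc.*, vol. 232, pp. 297–305, 1977.
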